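# Depth and Repetition Thresholds for Prediction with Quantum Data Re-uploading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data re-uploading models encode high-dimensional data on $N$ qubits through $L$ layers and repeat the encoding $P$ times. The main theorem of Wang, Tao and Wu (2025) asserts that, on Gaussian data, the mean output is within $\epsilon$ of its maximally mixed value once $L$ is of order $N+\ln(1/\epsilon)$, for every $P$. For $P=1$, we lower this threshold to the optimal order $\ln N+\ln(1/\epsilon)$. For every $P\ge2$, we show that the assertion is false, and we prove a replacement: the total sensitivity of the mean output to the feature means is $O(\min\{NP,\,2^N\sqrt{P\ln P}\})$ at any depth. Consequently, a model that classifies by the sign of the sum of the centered features is within $\epsilon$ of random guessing once $L$ is of order $\epsilon^{-2}\min\{NP^2,\,4^NN^{-1}P\ln P\}$. A construction shows that order $\epsilon^{-2}P/\ln^2P$ layers are necessary. At fixed width, the threshold is therefore $P/\epsilon^2$ up to powers of $\ln P$.

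## 1. Introduction

Data re-uploading (Pérez-Salinas et al., 2020) alternates encoding gates with trainable gates. It allows a small quantum register to process a long feature vector, by loading the vector in $L$ layers and repeating the loading $P$ times. A basic design question is whether such a deep and narrow circuit can predict the labels of new data.

Wang, Tao and Wu (2025), cited below as WTW, studied this question for independent Gaussian features of variance at least $\sigma^2$. Their main result, Theorem 3.2, states that for every $P$ and all trainable gates,

$$
L\ge \sigma^{-2}\big[(N+2)\ln2+2\ln(1/\epsilon)\big]\quad\Longrightarrow\quad|\mathbb E\,h-h_I|\le\epsilon. \tag{1}
$$

Here $h$ is the model output and $h_I$ is its value on the maximally mixed state. They concluded that deep models predict at chance level and that repetition does not help.

We revisit both features of (1): its linear dependence on $N$ and its independence of $P$. The first can be improved exponentially when $P=1$. The second is incorrect, so a limitation for repeated uploading needs a different statement and a different proof.

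### 1.1. Contributions

For one upload, we replace the term $(N+2)\ln 2$ in (1) by $\ln(2N)$. This is optimal up to an additive constant (Theorem 3.1).

For every $P\ge2$, we give circuits with $|\mathbb E\,h-h_I|\ge1/3$ at every depth (Proposition 3.2). Our main theorem describes what remains true: the mean output has bounded total sensitivity to the features, however many features there are (Theorem 3.3). The proof continues the Gaussian means to complex values and shows that each averaged encoding gate remains a contraction.

It follows that deep models fail on tasks whose signal is spread thinly over many features (Theorem 3.4). We also construct circuits showing that enough repetitions do help. At fixed width, they match our bound up to logarithmic factors (Theorem 3.5).

### 1.2. Related Work

**Quantum Encoding.** Li et al. (2022) proved that the average angle-encoded state approaches the maximally mixed state. WTW allowed arbitrary gates between the layers. Logarithmic-depth loss of information under noise goes back to Aharonov et al. (1996). Theorem 3.1 adapts that entropy argument, using the logarithmic Sobolev inequality of Kastoryano and Temme (2013) and King (2014). Its method is not new.

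**Data Re-uploading.** Schuld et al. (2021) described the output as a trigonometric polynomial. Recent work studies approximation with fixed uploads (Liu and Pira, 2026) and obstructions caused by fixed Clifford entanglers (Xu et al., 2026). Our bounds allow arbitrary trainable unitaries. Apart from (1), we know of no earlier depth threshold for prediction with $P\ge2$. Our construction uses the refocusing of unknown unitaries due to Sardharwalla et al. (2016).

**Branching Programs.** The closest classical analogues of Theorem 3.3 are length-independent bounds on the first-level Fourier weight of read-once regular branching programs (Braverman et al., 2014; Reingold et al., 2013; Lee et al., 2022). Those bounds are polynomial in the number of states, whereas our read-once representation has dimension $4^{NP}$. We use boundedness of the output to pass to the logarithm of this dimension, in the spirit of Razborov (2003). Lemma B.2 is an $L^q$-dissipativity computation of the kind studied by Cialdea and Maz'ya (2005).

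## 2. Preliminaries

### 2.1. Quantum Computing

Let $d=2^N$ and $\rho_I=I/d$. For a Pauli matrix $Q$, put $R_Q(s)=e^{-isQ/2}$. Matrix norms without a subscript are operator norms. Observables are Hermitian with $\|H\|\le1$, and $h_I=\operatorname{Tr}[H\rho_I]$.

### 2.2. Data Re-uploading

We use the model of WTW. The input $x\in\mathbb R^D$, with $D=3NL$, consists of triples $x_{l,n}$. Set

$$
R(s_1,s_2,s_3)=R_Z(s_3)R_Y(s_2)R_Z(s_1),\qquad R_l=\bigotimes_{n=1}^N R(x_{l,n}).
$$

Repetition $p$ applies $W_p(x)=U_{p,L}R_L\cdots U_{p,1}R_1$, where the $U_{p,l}$ are arbitrary unitaries that do not depend on $x$. With $V=W_P\cdots W_1$, the state and output are

$$
\rho(x)=V|0\rangle\langle0|V^\dagger,\qquad h(x)=\operatorname{Tr}[H\rho(x)].
$$

We also list the features as $x_1,\dots,x_D$ in their order of use. Unless stated otherwise, $x\sim\mathcal N(\mu,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_j^2)$ and $\sigma_j\ge\sigma>0$. The mean output is

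$$
\Phi(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\Sigma)}\,h(x).
$$

Both $h$ and $\Phi$ are trigonometric polynomials, so $\Phi$ extends to an entire function on $\mathbb C^D$.

### 2.3. Supervised Quantum Machine Learning

For classification, the model measures its first qubit, so $H=Z_1$. The prediction error $R^C$ is the probability that the outcome differs from the label $y\in\{0,1\}$ of a fresh sample. For equally likely classes,

$$
R^C=\tfrac12-\tfrac12\mathbb E[(-1)^yh]=\tfrac12+\operatorname{Cov}(h,\mathbf 1_{y=1}). \tag{2}
$$

Our limitations hold for all gates, and hence for every training procedure.

### 2.4. Quantum Divergence

We use the relative entropy $S(\rho\|\rho_I)=\operatorname{Tr}[\rho\ln(d\rho)]\le N\ln2$. Unital channels do not increase it. Pinsker's inequality states that $\|\rho-\rho_I\|_1^2\le2S(\rho\|\rho_I)$.

## 3. Main Results

Subsec. 3.1 treats one upload, Subsec. 3.2 treats repeated uploads, and Subsec. 3.3 gives the consequences for prediction. The proofs are in Apps. A–D.

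### 3.1. Dependence on the Number of Encoding Layers

WTW track the purity of the mean state, which starts at $2^N$ times its limiting value. Relative entropy decays at the same rate but starts at only $N\ln 2$.

**Theorem 3.1.** *Let $P=1$. Then $S(\mathbb E\rho\|\rho_I)\le e^{-L\sigma^2}N\ln2$. In particular, $|\mathbb E\,h-h_I|\le\epsilon$ whenever*

$$
L\ge\sigma^{-2}\big[\ln(2N)+2\ln(1/\epsilon)\big].
$$

*Conversely, for $x\sim\mathcal N(0,\sigma^2I)$ and identity trainable gates, some observable has*

$$
|\mathbb E\,h-h_I|\ge\tfrac16\min\{1,\sqrt N e^{-L\sigma^2/2}\}.
$$

### 3.2. Dependence on the Number of Repetitions

Different repetitions see the same data, so their random rotations are correlated. This correlation survives at every depth.

**Proposition 3.2.** *For all $N,L\ge1$, all $P\ge2$ and every data distribution, there are gates for which $H=Z_1$ gives $\mathbb E\,h\ge1/3$, although $h_I=0$. Thus (1) fails for every $P\ge2$.*

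The proof in App. D of WTW stores the data in auxiliary qubits and absorbs the later repetitions into a new observable. That observable also acts on the auxiliary qubits. The one-upload bound applied to it covers only observables on the working qubits.

The replacement controls how strongly the mean output depends on the data distribution. Define

$$
\kappa=\min\Big\{NP,\;2^N\sqrt{P\ln(25P)}\Big\}\ge1 .
$$

**Theorem 3.3 (Main theorem).** *For all $N,L,P$, all gates and observables, and all $\mu,v\in\mathbb R^D$ with $\|v\|_\infty\le1/6$,*

$$
|\Phi(\mu+i\Sigma v)|\le2\exp\big(16\kappa^2\|v\|_\infty^2\big). \tag{3}
$$

*Consequently,*

$$
\sum_{j=1}^D\sigma_j^2\,\Big|\frac{\partial\Phi}{\partial\mu_j}(\mu)\Big|\le19\kappa. \tag{4}
$$

For a general function bounded by 1, the left side of (4) can be of order $\sigma\sqrt D$. For a re-uploading model, the bound does not grow with $L$.

### 3.3. Bounds on the Prediction Error

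**Theorem 3.4.** *The following hold for all $N,L,P$ and all gates.*

*(a) For equally likely classes $\mathcal N(\mu^0,\Sigma)$ and $\mathcal N(\mu^1,\Sigma)$,*

$$
|R^C-\tfrac12|\le5\kappa\,\|\mu^0-\mu^1\|_\infty/\sigma^2.
$$

*(b) If $w\ne0$ and $y=0$ exactly when $w\cdot(x-\mu)>0$, then*

$$
|R^C-\tfrac12|\le\frac{65\,\kappa\,\|w\|_\infty}{\sigma\|w\|_2}.
$$

*(c) Let $f$ be a $C^1$ regression target with bounded gradient. For every $\alpha\in(0,1]$,*

$$
|\operatorname{Cov}(h,f)|\le19\kappa\ln(2/\alpha)\,\mathbb E\|\nabla f\|_\infty+\alpha\,\mathbb E\|\Sigma^{1/2}\nabla f\|_2 .
$$

Since $\mathbb E(h-f)^2\ge\operatorname{Var}f-2\operatorname{Cov}(h,f)$, part (c) limits the gain over the best constant predictor.

Call part (b) with $w=(1,\dots,1)$ the *sum task*. It is the Gaussian, margin-free version of the linearly separable task in WTW. For this task,

$$
L\ge\frac{38^2}{\sigma^2\epsilon^2}\min\Big\{NP^2,\;\frac{4^N}{N}P\ln(25P)\Big\}
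\quad\Longrightarrow\quad|R^C-\tfrac12|\le\epsilon. \tag{5}
$$

Both the growth in $P$ and the factor $\epsilon^{-2}$ are necessary.

**Theorem 3.5.** *For every $\sigma>0$ there are $c,L_0>0$ with the following property. For all $N\ge1$, $L\ge L_0$ and $P\ge2$, some choice of gates satisfies*

$$
R^C\le\frac12-c\min\Big\{1,\frac1{\ln P}\sqrt{\frac PL}\Big\}
$$

*on the sum task with $x\sim\mathcal N(0,\sigma^2I)$.*

For fixed $N$, $\sigma$ and $P\ge2$, the best advantage over random guessing is therefore $\Theta(L^{-1/2})$. For fixed $N$ and $\sigma$, a small constant advantage requires $P=\Omega(L/\ln L)$ and is attained with $P=O(L\ln^2L)$.

## 4. Discussion

The warning of WTW against deep, narrow circuits holds in a restricted form. It applies when the signal is spread thinly over many features and the number of repetitions is small relative to the depth. Theorem 3.5 shows that the second restriction is needed. The first is needed too: Lemma D.2 gives a depth-independent advantage for the label determined by the sign of $x_2$.

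The bounds extend to decisions made from $M$ measurement shots. Such a decision is an observable on $M$ parallel copies of the circuit, and App. B requires only that each encoding generator have integer spectrum. Theorems 3.3 and 3.4 then hold with $\kappa=MNP$. They do not bound the accuracy obtained from the sign of an exactly known expectation value.

Two gaps remain for $P\ge2$. At fixed width, the upper and lower thresholds differ by a factor $O(\ln^3P)$. For growing width, we do not determine the optimal dependence on $N$. Also, Theorem 3.5 proves that good gates exist, but it does not show that training finds them.

# Appendix

## A. Proof of Dependence on the Number of Encoding Layers

### A.1. Entropy Decay

Write $\operatorname{tr}=\operatorname{Tr}/d$, and define

$$
\mathcal L_Q(A)=\tfrac12(A-QAQ),\qquad \mathcal L=\sum_{n=1}^N(\mathcal L_{Y_n}+\mathcal L_{Z_n}).
$$

King (2014, Eq. (69) of the arXiv version) proves that every $A\ge0$ with $\operatorname{tr}A^2=1$ satisfies

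$$
\operatorname{tr}(A^2\ln A^2)\le2\operatorname{tr}(A\,\mathcal LA). \tag{A.1}
$$

His result applies to a sum, over the qubits, of self-adjoint generators of unital qubit channel semigroups whose least eigenvalue on traceless matrices is 1. Our summands have eigenvalues $2,1,1$ on $X,Y,Z$, so it applies here.

**Lemma A.1.** *For every state $\rho$ and $t\ge0$, $S(e^{-t\mathcal L}\rho\|\rho_I)\le e^{-2t}S(\rho\|\rho_I)$.*

*Proof.* By continuity, assume $\rho>0$. Put $F=d\,e^{-t\mathcal L}\rho$ and $F_Q=QFQ$. Summing over $Q\in\{Y_n,Z_n\}_{n\le N}$ gives

$$
\begin{aligned}
-\frac{d}{dt}\operatorname{tr}(F\ln F)
&=\frac14\sum_Q\operatorname{tr}\big[(F-F_Q)(\ln F-\ln F_Q)\big]\\
&\ge\sum_Q\operatorname{tr}\big[(\sqrt F-\sqrt{F_Q})^2\big]
=4\operatorname{tr}(\sqrt F\,\mathcal L\sqrt F).
\end{aligned}
$$

For the inequality, expand in the spectral projections of $F$ and $F_Q$, whose products have nonnegative trace. Then use $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. By (A.1), the last expression is at least $2\operatorname{tr}(F\ln F)$. Integrating proves the claim. ∎

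### A.2. Proof of Theorem 3.1

Averaging conjugation by $R_Q(x_j)$ gives conjugation by $R_Q(\mu_j)$ composed with $e^{-\sigma_j^2\mathcal L_Q/2}$, and these two maps commute. Extract variance $\sigma^2$ from the $Y$ rotation and from the subsequent $Z$ rotation on each qubit. An averaged layer then has the form $\mathcal A\circ e^{-\sigma^2\mathcal L/2}\circ\mathcal B$, with $\mathcal A$ and $\mathcal B$ unital channels.

The layers are independent, so Lemma A.1 gives a factor $e^{-\sigma^2}$ per layer. This proves the entropy bound, and Pinsker's inequality gives the threshold.

For the converse, put $\lambda=e^{-L\sigma^2/2}$. The mean state is $((I+\lambda Z)/2)^{\otimes N}$. Let

$$
n=\min\{N,\lfloor\lambda^{-2}\rfloor\},\qquad t=n^{-1/2},\qquad a=\lambda\sqrt n\le1 .
$$

For $H=\sin(t(Z_1+\dots+Z_n))$, we have $h_I=0$ and $\mathbb E\,h=\operatorname{Im}(\cos t+i\lambda\sin t)^n$. This power has modulus at least $\cos^nt\ge1/2$. Its argument $n\arctan(\lambda\tan t)$ lies between $\pi a/4$ and $a\tan1<\pi/2$. Hence $\mathbb E\,h\ge a/4$. Finally, $a\ge\min\{1,\lambda\sqrt N\}/\sqrt2$. ∎

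## B. Proof of Dependence on the Number of Repetitions

### B.1. Proof of Proposition 3.2

For a one-qubit unitary $U$, let $\widehat U\in SO(3)$ be its action on Bloch vectors. If $O$ is Haar distributed on $SO(3)$, then

$$
\mathbb E\,O^P=\tfrac13I\qquad(P\ge2). \tag{B.1}
$$

Indeed, the mean commutes with all rotations, so it is scalar. The rotation angle $\theta$ has density $(1-\cos\theta)/\pi$ on $[0,\pi]$. The trace of the mean is therefore $1+2\mathbb E\cos(P\theta)=1$.

Let every $U_{p,L}$ be the same gate $B\in SU(2)$ on the first qubit, and let all other trainable gates be the identity. The first qubit undergoes $(BG)^P$, where $G=R(x_{L,1})\cdots R(x_{1,1})$.

If $B$ is Haar distributed, then so is $BG$ for each fixed $x$. Thus $\mathbb E_B\,h(x)=1/3$ for every $x$. Some fixed $B$ therefore has $\mathbb E_xh\ge1/3$. ∎

### B.2. Complex Means

Changing global phases and inserting identity gates, we can write

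$$
W_p(x)=A_{p,D}e^{-ix_DK_D}\cdots A_{p,1}e^{-ix_1K_1}.
$$

Here the $A_{p,j}$ are fixed unitaries and $K_j=(I+Q_j)/2$ for a Pauli operator $Q_j$. We use only that $K_j$ is Hermitian with integer spectrum.

Define a linear functional on trigonometric polynomials in one variable by

$$
\Lambda_j[e^{iks}]=e^{ik\mu_j}\,e^{-\sigma_j^2(v_jk+k^2/2)},\qquad k\in\mathbb Z .
$$

Checking each Fourier monomial gives

$$
\Phi(\mu+i\Sigma v)=(\Lambda_1\otimes\dots\otimes\Lambda_D)[h]
=e^{v^\top\Sigma v/2}\,\mathbb E\big[h(x)e^{iv\cdot(x-\mu)}\big]. \tag{B.2}
$$

Put $\nu=\|v\|_\infty$. The case $\nu=0$ is trivial, so assume $\nu>0$.

**Lemma B.1.** *If $\nu\le1/2$, then $|\Phi(\mu+i\Sigma v)|\le\exp(4\ln2\cdot NP\nu)$.*

*Proof.* With $a_0=b_0=0$, expansion in the computational basis gives

$$
h=\sum_{a_1,\dots,a_P,\,b_1,\dots,b_P}H_{b_Pa_P}\prod_{p=1}^P(W_p)_{a_pa_{p-1}}\overline{(W_p)_{b_pb_{p-1}}}.
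$$

Thus $h$ is a combination of $d^{2P}$ entries of

$$
\mathcal W(x)=\bigotimes_pW_p(x)\otimes\bigotimes_p\overline{W_p(x)},
$$

with coefficients of modulus at most 1. This matrix factors as

$$
\mathcal W(x)=\mathcal U_De^{ix_DJ_D}\cdots\mathcal U_1e^{ix_1J_1},
$$

where each $\mathcal U_j$ is unitary and each $J_j$ is Hermitian with integer spectrum. Each feature now occurs in one factor only.

For integers $k$ and $|v_j|\le1/2$, we have $v_jk+k^2/2\ge0$. Hence $\Lambda_j[e^{isJ_j}]$ is a contraction. Entries of a product of contractions have modulus at most 1, so

$$
|\Phi(\mu+i\Sigma v)|\le d^{2P}\qquad\text{for all real }\mu\text{ and }\|v\|_\infty\le\tfrac12 .
$$

The entire function $\phi(z)=\Phi(\mu+z\Sigma v/\nu)$ is therefore bounded by $d^{2P}$ on the strip $0\le\operatorname{Im}z\le1/2$. It is bounded by 1 on the real axis. Hadamard's three-lines theorem gives $|\phi(i\nu)|\le d^{4P\nu}$. ∎

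### B.3. Contraction on the Circle

The square-root dependence on $P$ requires a contraction estimate in $L^q$ for large $q$.

**Lemma B.2.** *Let $q>2$, and let $\beta$ be real with $|\beta|\le1/(4\sqrt q)$. For a trigonometric polynomial $\psi_0(s)=\sum_kc_ke^{iks}$, put*

$$
\psi_t(s)=\sum_kc_ke^{-t(\beta k+k^2/2)}e^{iks}.
$$

*Then $\int_0^{2\pi}|\psi_t|^q\,ds$ is nonincreasing in $t$.*

*Proof.* Assume $\psi_0\not\equiv0$. We have $\partial_t\psi=\frac12\psi''+i\beta\psi'$. Fix $t$, and write $\psi=re^{i\theta}$ locally away from its finitely many zeros. The function $a=r^{q/2}$ is Lipschitz. Put $A=\|a'\|_2$ and $B=\|a\theta'\|_2$, with norms in $L^2(0,2\pi)$. The latter is finite because $r|\theta'|\le|\psi'|$.

Since $|\psi|^{q-2}\overline\psi$ is $C^1$, integration by parts gives

$$
\begin{aligned}
\frac1q\frac d{dt}\int|\psi|^q
&=-\frac12\int\big[(q-1)r^{q-2}r'^2+r^q\theta'^2\big]-\beta\int r^q\theta'\\
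&\le-\frac{A^2}q-\frac{B^2}2+|\beta|\,\Big|\int a^2\theta'\Big|.
\end{aligned} \tag{B.3}
$$

Let $m=\min a$, and cut the circle at a minimum point. The function $a-m$ vanishes at both ends of an interval of length $2\pi$. Wirtinger's inequality gives $\|a-m\|_2\le2A$. Since $a+m\le2a$,

$$
\Big|\int(a^2-m^2)\theta'\Big|\le2\|a-m\|_2B\le4AB .
$$

If $m>0$, then $\int\theta'=2\pi n$ for an integer winding number $n$. Consequently,

$$
m^2\Big|\int\theta'\Big|\le2\pi m^2n^2\le m^2\int\theta'^2\le B^2 .
$$

If $m=0$, this term is absent. In both cases $|\int a^2\theta'|\le4AB+B^2$. The right side of (B.3) is thus at most

$$
-\frac{A^2}q-\frac{B^2}4+\frac{AB}{\sqrt q}=-\Big(\frac A{\sqrt q}-\frac B2\Big)^2\le0 .\qquad∎
$$

### B.4. Effect of Repeated Data Uploading

**Lemma B.3.** *If $\nu\le1/6$, then $|\Phi(\mu+i\Sigma v)|\le2\exp\big(16\nu^2d^2P\ln(25P)\big)$.*

*Proof.* Put $q=1/(16\nu^2)>2$. Equip $\mathcal G=U(d)^P$ with Haar probability measure, and define

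$$
F(g_1,\dots,g_P)=\langle0|(g_P\cdots g_1)^\dagger H(g_P\cdots g_1)|0\rangle .
$$

Then $|F|\le1$ and $h(x)=F(W(x))$, where $W=(W_1,\dots,W_P)$. Moreover,

$$
W(x)=u_Da_D(x_D)\cdots u_1a_1(x_1),
$$

where $u_j=(A_{p,j})_{p\le P}$ and $a_j(s)=(e^{-isK_j})_{p\le P}$.

*Step 1: an $L^q$ bound.* For a polynomial $f$ in the matrix entries and their conjugates, define

$$
(T_jf)(g)=\Lambda_j\big[s\mapsto f(u_ja_j(s)g)\big].
$$

Fix $g$ and put $\psi_0(s)=f(u_ja_j(s)g)$. In the notation of Lemma B.2 with $\beta=v_j$, we have $(T_jf)(a_j(s)g)=\psi_{\sigma_j^2}(\mu_j+s)$. Therefore

$$
\int_0^{2\pi}|(T_jf)(a_j(s)g)|^q\,ds\le\int_0^{2\pi}|f(u_ja_j(s)g)|^q\,ds .
$$

Integrating over $g$ and using Haar invariance gives $\|T_jf\|_q\le\|f\|_q$. Hence

$$
f_0(g):=(T_1\cdots T_DF)(g)=(\Lambda_1\otimes\dots\otimes\Lambda_D)\big[x\mapsto F(W(x)g)\big]
$$

satisfies $\|f_0\|_q\le1$.

*Step 2: averaging near the identity.* Let $\eta=1/(2\sqrt P)$ and $\mathcal B=\{g\in U(d):\|g-I\|\le\eta\}$. By volume comparison in real dimension $2d^2$, a maximal $\eta$-separated subset of $U(d)$ has at most $(1+2/\eta)^{2d^2}\le(25P)^{d^2}$ points. The corresponding translates of $\mathcal B$ cover $U(d)$. So $\mathcal B$ has measure at least $(25P)^{-d^2}$, and Hölder's inequality gives

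$$
\big|\mathbb E_{g\in\mathcal B^P}f_0(g)\big|\le(25P)^{d^2P/q}. \tag{B.4}
$$

*Step 3: identifying the average.* The set $\mathcal B$ is invariant under conjugation. By Schur's lemma, there is a real $\lambda$ such that every state satisfies

$$
\mathbb E_{g\in\mathcal B}\,g\rho g^\dagger=\lambda\rho+(1-\lambda)\rho_I .
$$

Taking the trace of this channel as a linear map gives $1+(d^2-1)\lambda=\mathbb E_{g\in\mathcal B}|\operatorname{Tr}g|^2$. On $\mathcal B$ we have $\operatorname{Re}\operatorname{Tr}g\ge d(1-\eta^2/2)$. Hence

$$
1\ge\lambda\ge1-\frac{d^2\eta^2}{d^2-1}\ge1-\frac1{3P},\qquad\text{so}\qquad\lambda^P\ge\frac23 .
$$

Averaging $F(W(x)g)$ over $\mathcal B^P$ inserts this channel before each repetition. The state $\rho_I$ is fixed by every later operation, so the average equals $\lambda^Ph(x)+(1-\lambda^P)h_I$. By (B.2),

$$
\mathbb E_{g\in\mathcal B^P}f_0(g)=\lambda^P\Phi(\mu+i\Sigma v)+(1-\lambda^P)h_I .
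$$

Together with (B.4), this gives $|\Phi(\mu+i\Sigma v)|\le\frac32(25P)^{d^2P/q}+\frac12$, which proves the lemma. ∎

*Proof of Theorem 3.3.* Since $e^s\le e^{1/4}e^{s^2}$ for real $s$, Lemma B.1 gives the bound $2\exp(16N^2P^2\nu^2)$. Combining this with Lemma B.3 proves (3).

For (4), let $v_j=\operatorname{sign}\partial_j\Phi(\mu)$ and $\phi(z)=\Phi(\mu+z\Sigma v)$. Inequality (3) holds at every real mean, so $|\phi|\le2e^{4/9}$ on the disc $|z|\le1/(6\kappa)$. Cauchy's estimate gives

$$
\sum_j\sigma_j^2|\partial_j\Phi(\mu)|=\phi'(0)\le12e^{4/9}\kappa<19\kappa.\qquad∎
$$

## C. Proof of Bounds on the Prediction Error

### C.1. Classification Problems

*Proof of Theorem 3.4(a).* By (2), $|R^C-\frac12|=\frac14|\Phi(\mu^0)-\Phi(\mu^1)|$. Integrate (4) along the segment joining the two means. ∎

For part (b), we use Esseen's smoothing inequality (Feller, 1971, Sec. XVI.3). Let $\Psi$ be the standard normal distribution function. If a distribution function $F$ has characteristic function $\chi$, then for every $T>0$,

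$$
\sup_a|F(a)-\Psi(a)|\le\frac1\pi\int_{-T}^T\frac{|\chi(\omega)-e^{-\omega^2/2}|}{|\omega|}\,d\omega+\frac{24}{\pi\sqrt{2\pi}\,T}. \tag{C.1}
$$

*Proof of Theorem 3.4(b).* Rescale $w$ so that $w^\top\Sigma w=1$, which implies $\sigma\|w\|_2\le1$. Put $\tau=\|w\|_\infty$ and $\xi=w\cdot(x-\mu)$, a standard normal variable. By (2), it suffices to prove

$$
|\operatorname{Cov}(h,\mathbf 1_{\xi\le0})|\le65\kappa\tau .
$$

We may assume $\kappa\tau\le1/8$ and $\mathbb E\,h>-1$, since the other cases are trivial.

Let $\phi(z)=\Phi(\mu+z\Sigma w)$ and $T=1/(6\tau)$. We claim that

$$
|\phi(i\omega)-\phi(0)|\le25\kappa\tau|\omega|\,e^{\omega^2/4}\qquad(|\omega|\le T). \tag{C.2}
$$

On the disc $|z|\le1/(6\kappa\tau)$, (3) gives $|\phi(z)-\phi(0)|\le2e^{4/9}+1<25/6$. The Schwarz lemma proves (C.2) for $|\omega|\le1/(6\kappa\tau)$. For the remaining $\omega$, (3) bounds the left side by $3e^{16\kappa^2\tau^2\omega^2}\le18\kappa\tau|\omega|e^{\omega^2/4}$.

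Now reweight the law of $x$ by the probability density $(1+h)/(1+\mathbb E\,h)$. Let $F$ be the resulting distribution function of $\xi$. By the definition of $F$ and by (B.2),

$$
F(0)-\Psi(0)=\frac{\operatorname{Cov}(h,\mathbf 1_{\xi\le0})}{1+\mathbb E\,h},\qquad
\chi(\omega)-e^{-\omega^2/2}=e^{-\omega^2/2}\,\frac{\phi(i\omega)-\phi(0)}{1+\mathbb E\,h}.
$$

Multiply (C.1) by $1+\mathbb E\,h\le2$ and apply (C.2). This gives

$$
|\operatorname{Cov}(h,\mathbf 1_{\xi\le0})|\le\frac{50}{\sqrt\pi}\kappa\tau+\frac{288}{\pi\sqrt{2\pi}}\tau\le65\kappa\tau.\qquad∎
$$

For the sum task, $\|w\|_\infty/\|w\|_2=(3NL)^{-1/2}$. Since $65/\sqrt3<38$, (5) follows.

### C.2. Regression Problems

*Proof of Theorem 3.4(c).* Let $x'$ be an independent copy of $x$, and put

$$
x^{(r)}=\mu+r(x-\mu)+\sqrt{1-r^2}\,(x'-\mu).
$$

Differentiating $\mathbb E[f(x)h(x^{(r)})]$ in $r$ and integrating by parts gives the standard Gaussian covariance identity

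$$
\operatorname{Cov}(f,h)=\int_0^1\mathbb E\big[\nabla f(x)^\top\Sigma\,m_r(x)\big]\,dr,\qquad m_r(x)=\mathbb E[\nabla h(x^{(r)})\mid x].
$$

Given $x$, the vector $x^{(r)}$ is Gaussian with covariance $(1-r^2)\Sigma$. Inequality (4), applied with this covariance, yields $\|\Sigma m_r\|_1\le19\kappa/(1-r^2)$. Gaussian integration by parts and $|h|\le1$ also yield $\|\Sigma^{1/2}m_r\|_2\le(1-r^2)^{-1/2}$.

Use the first estimate for $r\le\cos\alpha$ and the second for $r>\cos\alpha$. The claim follows from

$$
\int_0^{\cos\alpha}\frac{dr}{1-r^2}=\ln\cot\frac\alpha2\le\ln\frac2\alpha,\qquad\int_{\cos\alpha}^1\frac{dr}{\sqrt{1-r^2}}=\alpha .\qquad∎
$$

## D. Proof of Near-Optimality

We choose the trainable gates at random, independently of $x$, and write $\bar h(x)$ for the output averaged over this choice. Since $R^C$ is affine in $h$, some fixed choice performs at least as well as the average.

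Until Subsec. D.3, there is one qubit and $H=Z$. Put $G_l=R_l\cdots R_1$, $G_0=I$ and $W=BG_L$, where $B$ is Haar distributed on $SU(2)$. Then $W$ is Haar distributed and independent of $x$. We use the following operations.

- **Insertion.** Placing a constant gate $A$ after layer $l$ and $B$ at the end makes one repetition equal to $WG_l^{-1}AG_l$. A constant gate may also follow any repetition.
- **Padding.** For $j\ge2$, we may begin with $(B'G_L)^j$, where $B'$ is a fresh Haar gate. By (B.1), this adds $j$ repetitions and multiplies $\bar h$ by $1/3$. It also lets the rest of the circuit begin with a constant gate.

### D.1. Refocusing

The next lemma is due to Sardharwalla et al. (2016). We include a short variant of their proof.

**Lemma D.1.** *For $\delta,\eta\in(0,1/2)$, there are $n\le C_\delta\ln^2(1/\eta)$ and random gates $C_1,\dots,C_n$ such that, for each $U\in SU(2)$,*

$$
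\Pr\big[\|C_1UC_2U\cdots C_nU-I\|\le\eta\big]\ge1-\delta .
$$

*Proof.* Identify $SU(2)$ with the unit quaternions, so that the operator norm is the Euclidean norm. For a pure unit quaternion $u$, set

$$
\mathcal R_u(U)=uUu^{-1}U=-(uU)^2=I+2\langle u,U\rangle uU .
$$

Thus $\|\mathcal R_u(U)-I\|=2|\langle u,U\rangle|$.

For uniformly random $u$, the number $\langle u,U\rangle$ is $\|\operatorname{Im}U\|$ times a uniform variable on $[-1,1]$. Since $\|\operatorname{Im}U\|\le\|U-I\|$,

$$
\mathbb E\|\mathcal R_u(U)-I\|^{1/2}\le\tfrac{2\sqrt2}3\|U-I\|^{1/2}.
$$

By Markov's inequality, $r=O(\ln(1/\delta))$ independent steps bring $U$ within $1/4$ of $I$ with probability at least $1-\delta$.

For orthogonal pure units $u,u'$, the pure unit $u^{-1}u'$ is orthogonal to $u$. Hence

$$
\|\mathcal R_{u'}\mathcal R_u(U)-I\|=4|\langle u,U\rangle\langle u^{-1}u',U\rangle|\le2\|U-I\|^2 .
$$

A further $m$ such double steps reduce the distance from at most $1/4$ to at most $2^{-2^m}$. Choose the least $m$ with $2^m\ge\log_2(1/\eta)$. The resulting word has the stated form with $n=2^r4^m$. ∎

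### D.2. Reading the First $k$ Layers

**Lemma D.2.** *For every $P\ge2$, some random circuit has $\bar h(x)=c_P\sin(2x_2)\cos x_1$ with $c_P\ge1/9$.*

*Proof.* Insertion gives $WMW$ with two repetitions and $WMW^2$ with three, where $M=R_1^{-1}ZR_1$. We have $\widehat M=2aa^\top-I$, where

$$
a=\widehat R_1^\top e_z=(-\sin x_2\cos x_1,\ \sin x_2\sin x_1,\ \cos x_2).
$$

In particular, $e_x^\top\widehat Me_z=-\sin(2x_2)\cos x_1$.

The Haar moments on $SO(3)$ are $\mathbb E\,O_{ia}O_{jb}=\delta_{ij}\delta_{ab}/3$ and $\mathbb E\,O_{ia}O_{jb}O_{kc}=\varepsilon_{ijk}\varepsilon_{abc}/6$. They give

$$
\mathbb E\,O\widehat MO=\tfrac13\widehat M^\top,\qquad
\mathbb E\,O\widehat MO^2=\tfrac16\big((\operatorname{Tr}\widehat M)I-\widehat M\big).
$$

A final constant gate lets us measure $\pm X$. This gives $c_2=1/3$ and $c_3=1/6$. For $P\ge4$, pad the circuit for $P=2$. ∎

Let $\zeta=(x_1+\dots+x_{3k})/(\sigma\sqrt{3k})$ be the normalized sum of the first $k$ layers.

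**Lemma D.3.** *There are $c_1\in(0,1]$ and $C_1\ge1$, depending only on $\sigma$, with the following property. Let $1\le k\le L$ and $P\ge2$, and suppose that $k=1$ or $P\ge C_1k\ln^2(2k)$. Then some random circuit has $\bar h$ depending only on the first $k$ layers, with*

$$
\mathbb E\,\bar h=0,\qquad\mathbb E[\bar h\zeta]\ge c_1 .
$$

*Proof.* For $k=1$, use Lemma D.2 and $\mathbb E[\zeta\sin(2x_2)\cos x_1]=2\sigma e^{-5\sigma^2/2}/\sqrt3$. For general $k$, we proceed in three steps.

*Step 1: an ideal circuit.* Temporarily allow the *ideal gates* $G_l^{-1}AG_l$, with $0\le l\le k$ and $A$ constant. Write $E(a)=e^{-ia\cdot(X,Y,Z)/2}$ for $a\in\mathbb R^3$, and put

$$
a_l=\widehat G_l^\top e_x,\qquad b_l=\widehat G_{l-1}^\top e_z .
$$

For all real $t$, both $E(ta_l)$ and $E(tb_l)$ are ideal gates. Moreover,

$$
f_l:=a_l\cdot b_l=e_x^\top\widehat R_le_z=\sin x_{3l-1}\cos x_{3l}.
$$

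Conjugating by constant gates gives $E(tOa_l)$ and $E(tOb_l)$ for any fixed rotation $O$. Rotations span the real $3\times3$ matrices. So for $s=1,2,3$, products of a bounded number of these gates give smooth curves

$$
\alpha_s(t)=E(t\,a_{l,s}e_z)+O(t^2),\qquad\beta_s(t)=E(t\,b_{l,s}e_x)+O(t^2).
$$

Their exact inverses are also products of ideal gates. The group commutator expansion, with $e_z\times e_x=e_y$, gives

$$
\Gamma_l(t):=\prod_{s=1}^3\alpha_s(t)\beta_s(t)\alpha_s(t)^{-1}\beta_s(t)^{-1}=I-\tfrac i2t^2f_lY+t^3\Delta_l+O(t^4),
$$

where $\Delta_l$ does not depend on $t$. All Taylor coefficients and remainders are bounded uniformly in $x$ and $l$, because $a_l$ and $b_l$ are unit vectors. The cubic term cancels in

$$
\Gamma_l(t)\Gamma_l(-t)=R_Y(2t^2f_l)+O(t^4).
$$

Choose $2t^2=\vartheta/\sqrt k$ with $0<\vartheta\le1$, and multiply these gates over $l\le k$. Using $O(k)$ ideal gates, we obtain $R_Y(\vartheta F)+O(\vartheta^2)$, where $F=k^{-1/2}\sum_{l\le k}f_l$. Applying this to $|0\rangle$ and measuring $X$ gives

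$$
h_{\rm id}=\sin(\vartheta F)+O(\vartheta^2)=\vartheta F+O\big(\vartheta^2(1+F^2)\big).
$$

The $f_l$ are independent, centered and bounded by 1, so $\mathbb EF^4\le3$. Also $\mathbb E[F\zeta]=\gamma:=\sigma e^{-\sigma^2}/\sqrt3$. Fixing a small $\vartheta=\vartheta(\sigma)$ therefore gives $\mathbb E[h_{\rm id}\zeta]\ge\vartheta\gamma/2$.

*Step 2: implementation.* Apply Lemma D.1 with $U=W$ and $\eta=\delta/k$. In its word, replace the rightmost $W$ by $WG_l^{-1}AG_l$. On the success event of that lemma, the result is within $\delta/k$ of the ideal gate.

Use the same random word for all ideal gates. The averaged output then differs from $h_{\rm id}(x)$ by $O(\delta)$ for every $x$. It depends only on the first $k$ layers, since the other layers enter only through the independent Haar element $W$. For a small $\delta=\delta(\sigma)$, the mean of its product with $\zeta$ is at least $\vartheta\gamma/4$.

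This uses $O_\sigma(k\ln^2(2k))$ repetitions. Take $C_1$ large enough to leave at least two more, and pad to exactly $P$. Then $\mathbb E[\bar h\zeta]\ge\vartheta\gamma/12$.

*Step 3: centering.* We have $R(-s)=XR(s)X$. If $V(x)$ is an allowed circuit, then so is $V(-x)X$: the first $X$ cancels and the others merge into trainable gates. Its output is $-h(-x)$. Choosing between the two circuits with equal probability makes the mean zero and preserves $\mathbb E[\bar h\zeta]$. ∎

### D.3. Proof of Theorem 3.5

Put $L_0=4/c_1$ and

$$
k=\max\Big\{1,\Big\lfloor\min\Big\{\frac{c_1L}4,\frac P{C_1\ln^2(2P)}\Big\}\Big\rfloor\Big\}.
$$

Lemma D.3 applies, and $k\le c_1L/4$. Let $n$ be the largest odd integer at most $N$. Run independent copies of its random circuit on the first $n$ qubits.

Let $b_i\in\{\pm1\}$ be the outcome of measuring $Z_i$. Let $\zeta_i$ be the normalized sum of the first $k$ layers on qubit $i$. The pairs $(b_i,\zeta_i)$ are independent and identically distributed, each $b_i$ is unbiased, and $\mathbb E[b_i\zeta_i]\ge c_1$.

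The majority $m=\operatorname{sign}\sum_ib_i$ takes each value on half of the computational basis. A permutation of that basis, included in $U_{P,L}$, therefore makes $m$ the outcome of measuring $Z_1$.

Put $\bar\zeta=n^{-1/2}\sum_i\zeta_i$. Since $b_i$ is unbiased and $\zeta_i$ is centered, $\mathbb E[\zeta_i\mid b_1,\dots,b_n]=b_i\,\mathbb E[b_i\zeta_i]$. Hence

$$
\mathbb E[m\bar\zeta]\ge\frac{c_1}{\sqrt n}\,\mathbb E\Big|\sum_ib_i\Big|\ge\frac{c_1}{\sqrt3}.
$$

The last step is Hölder's inequality, using that $\sum_ib_i$ has second moment $n$ and fourth moment at most $3n^2$.

The normalized sum of all features is $\xi=r\bar\zeta+\sqrt{1-r^2}\,\zeta'$, where $r^2=nk/(NL)$. The standard normal variable $\zeta'$ is independent of $(m,\bar\zeta)$. Put $\beta=r/\sqrt{1-r^2}$, so that $\beta^2\le c_1/3$.

We have $|2\Psi(s)-1-\sqrt{2/\pi}\,s|\le\sqrt{2/\pi}\,|s|^3/6$ and $\mathbb E|\bar\zeta|^3<2$. Therefore

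$$
\mathbb E[m\operatorname{sign}\xi]=\mathbb E\big[m\,(2\Psi(\beta\bar\zeta)-1)\big]
\ge\sqrt{\frac2\pi}\,\beta\Big(\frac{c_1}{\sqrt3}-\frac{\beta^2}3\Big)\ge\frac{c_1r}4 .
$$

Since $r^2\ge k/(2L)$, (2) shows that some fixed choice of gates has

$$
\frac12-R^C\ge\frac{c_1}8\sqrt{\frac k{2L}}\ge c\min\Big\{1,\frac1{\ln P}\sqrt{\frac PL}\Big\},
$$

where $c>0$ depends only on $\sigma$. ∎
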